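# Exact Chance Constrained Linear Assignment with Few Risk-Averse Calls under a Perturbed Confidence Level

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the assignment of robots to tasks with independent Gaussian payoffs, where the goal is the largest total payoff that is reached with a given probability $p>1/2$. Known exact methods call a deterministic risk-averse assignment solver, and they can need superpolynomially many calls. We show that a little randomness in $p$ alone makes the problem easy. The means are arbitrary, and the variances are integers whose total in any assignment is at most $2^L$. We give a deterministic algorithm that is exact whenever the normal quantile $C$ of $p$ lies in $[2^{-L},2^L]$. If $\ln C$ is random with density at most $\phi\ge1$, it makes $O(\sqrt\phi\,L^{3/2})$ calls in expectation on every instance. For $k$ separate chance constraints with independent confidence levels, the bound is $L\,(O(\phi L))^{k/2}$. For large $L$ and $k\phi\le2^{L/8}$, we prove a lower bound of the same form for algorithms that learn the payoffs only through such calls. We also show that the existing methods make a near-linear expected number of calls, for arbitrary variances, when bounded means are perturbed by exponential noise of constant rate.**

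## I. INTRODUCTION

A robot team must often commit to an allocation of tasks before the payoffs are known. The chance constrained linear assignment problem (CC-LAP) models this: *Given $n$ robots, $n$ tasks, independent Gaussian payoffs and a confidence level $p$, find a one-to-one assignment and the largest $y$ such that the total payoff is at least $y$ with probability at least $p$.* The objective is the mean payoff minus $C$ standard deviations, where $C$ is the normal quantile of $p$.

An optimal assignment also maximizes the mean minus $\lambda$ times the variance, for some unknown $\lambda$. That risk-averse problem (RA-LAP) is an ordinary assignment problem. Nikolova et al. [2], [3] enumerate its solutions over all $\lambda$. These are extreme points in the variance-mean plane. Yang and Chakraborty [1] restrict the enumeration to an interval $[0,\tilde\lambda]$, and they ask for a theoretical bound on the number of RA-LAP calls.

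Enumeration has no polynomial bound, since there can be $n^{\Omega(\log n)}$ extreme points [4], [5]. Smoothed analyses avoid such instances by perturbing the payoff data [2], [6], [7], [8]. We leave the data untouched and perturb only the confidence level, which the user chooses and rarely needs to many digits.

Suppose that the variances are integers with totals at most $2^L$ and that $2^{-L}\le C\le2^L$. Our contributions are as follows.

1. *An exact algorithm (Theorem 1).* If $\ln C$ has density at most $\phi\ge1$, our algorithm makes $O(\sqrt\phi\,L^{3/2})$ calls in expectation. For fixed $\phi$ this is polynomial in the input length, whatever the number of extreme points. On every instance, the confidence levels that take more than $T$ calls have measure $O(L^3/T^2)$.
2. *Several chance constraints.* With $k$ sub-teams whose confidence levels are independently perturbed in this way, the bound is $L\,(O(\phi L))^{k/2}$.
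3. *Optimality (Theorem 2).* For large $L$ and $k\phi\le2^{L/8}$, no algorithm based on RA-LAP calls improves this bound except in the base of the exponential. In particular, the exponent $3/2$ is the right one. The hard instances have $O(k2^L)$ robots.
4. *The existing methods (Theorem 3).* If means in $[0,1]$ receive exponential noise of rate $\beta$, the methods of [1], [3] make $O(n(\beta+\log n))$ expected calls for arbitrary variances.

Our algorithm refines a grid of risk-aversion parameters and keeps only the nearly optimal points. There can be very many of these at a particular confidence level. However, a higher confidence level favors a higher risk aversion. This monotonicity confines the nearly optimal pairs of confidence level and risk aversion to a thin set. Bounding its volume bounds the average work.

### A. Other Related Work

The reduction of a Gaussian chance constraint to a parametric linear problem goes back at least to Ishii et al. [9]. Nikolova [3] gives approximation schemes for the cost version, with running time polynomial in the inverse accuracy. Lim et al. [10] prune the search over $\lambda$ in route planning. Ponda et al. [11] give separate chance constraints to members of a team.

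Kelner and Nikolova [6] analyze low-rank quasi-concave minimization under a random perturbation of the subspace that defines the objective. For $m$ binary variables and $k$ criteria whose coefficients are all perturbed, the expected number of Pareto optima is $O(m^{2k})$ for fixed $k$ and fixed unimodal noise [7], [8]. For CC-LAP this gives $O(n^4)$ calls. These analyses bound the size of a set that is then enumerated. Perturbing $p$ does not change that set.

Grid refinement with second-order error bounds is standard in global optimization. Its cost depends on the curvature at the optimum [12], or more generally on the size of the nearly optimal set [13]. We make no assumption on either. Our volume estimate adapts Minty's change of variables for monotone relations [14], which Carlier, Pegon and Tamanini [15] use for a related estimate in optimal transport. The proof of Theorem 3 applies the stability argument of Kalai and Vempala [16] to reduced variances.

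## II. FORMULATIONS OF THE ASSIGNMENT PROBLEM

### A. Chance Constrained Linear Assignment Problem

Robot $i$ receives a Gaussian payoff for task $j$, with real mean $\mu_{ij}$ and variance $\sigma_{ij}^2$. The payoffs are independent. Some pairs may be forbidden, provided that a feasible assignment exists. Except in Theorem 3, the variances are nonnegative integers. Rational variances are covered by changing the unit of payoff.

The robot-task pairs are divided into $k$ groups, for example by the sub-team of the robot. Group $g$ must collect at least $y_g$ with probability at least $p_g>1/2$, and we maximize $\sum_g y_g$. The case $k=1$ is the problem of [1].

For an assignment $x$, let $\mu(x)$ be its total mean and $v_g(x)$ its total variance in group $g$. Let $C_g=\Phi^{-1}(p_g)$, where $\Phi$ is the standard normal distribution function. The problem is then

$$y^*=\max_x\ y(x),\qquad y(x)=\mu(x)-\sum_{g=1}^k C_g\sqrt{v_g(x)}.\tag{1}$$

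Throughout, $L\ge1$ is a known integer such that

$$v_g(x)\le2^L\quad\text{and}\quad 2^{-L}\le C_g\le2^L\qquad\text{for all }g,x.\tag{2}$$

For $L\ge2$, the second condition holds whenever $0.6\le p_g\le0.9999$.

For $\phi\ge1$, we call a random vector $C$ *$\phi$-smooth* if it satisfies (2), its coordinates are independent, and each $\ln C_g$ has density at most $\phi$. The instance is fixed before $C$ is drawn.

### B. Risk Averse Linear Assignment Problem

For a vector $\lambda$ of $k$ risk-aversion parameters, RA-LAP is

$$Q(\lambda)=\max_x\ \big[\mu(x)-\lambda\cdot v(x)\big].\tag{3}$$

A *call* returns a maximizer $x$ together with $\mu(x)$ and $v(x)$. Ties are broken by a fixed order. A call takes $O(n^3)$ arithmetic operations. We use exact real arithmetic, with square roots for evaluating (1).

### C. Connection between the Two Formulations

We search over $r\in(0,\infty)^k$, and put

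$$\lambda_g(r)=\frac{C_g^2}{4r_g^2},\qquad U(r)=Q(\lambda(r))-|r|^2,$$

where $|\cdot|$ is the Euclidean norm. Associate with each assignment the point $a(x)$ with coordinates

$$a_g(x)=\Big(\tfrac12C_g\sqrt{v_g(x)}\Big)^{1/2}\in[0,2^L].$$

Since $\lambda_gv_g=a_g^4/r_g^2$ and $C_g\sqrt{v_g}=2a_g^2$, we have

$$U(r)=\max_x\Big[y(x)-\sum_g\Big(r_g-\frac{a_g(x)^2}{r_g}\Big)^2\Big].\tag{4}$$

The maximizers in (4) are those of RA-LAP at $\lambda(r)$. In particular, the *gap* $G(r)=y^*-U(r)$ is nonnegative.

## III. ALGORITHM FOR THE CHANCE CONSTRAINED PROBLEM

We first show that one well-placed call solves (1) exactly. We then give the search for this call and bound its cost.

**Lemma 1:** Let $x^*$ be optimal for (1), and let $r\in(0,\infty)^k$ satisfy $a_g(x^*)\le r_g\le a_g(x^*)+h$ for all $g$. Then $G(r)\le4kh^2$. If $h\le2^{-3L-5}$, every solution of RA-LAP at $\lambda(r)$ is optimal for (1).

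*Proof:* Fix $g$, and write $a,r,v,C,\lambda$ for the corresponding coordinates, with $a$ and $v$ taken at $x^*$. Then

$$0\le r-a^2/r=(r-a)(r+a)/r\le2h.$$

The first statement follows from (4).

For the second, we claim that

$$C\sqrt{v'}\le C\sqrt v+\lambda(v'-v)\quad\text{for all integers }v'\ge0.\tag{5}$$

If $v'<v$, this holds because $r\ge a$ gives

$$\lambda\le \frac{C}{2\sqrt v}\le \frac{C}{\sqrt v+\sqrt{v'}}.$$

If $v'>v$, it suffices to have $\lambda\ge C/(\sqrt v+\sqrt{v+1})$. This is equivalent to

$$r^2-a^2\le \tfrac14C\big(\sqrt{v+1}-\sqrt v\big).$$

The left side is at most $h(2a+h)\le3\cdot2^Lh\le2^{-2L-3}$. By (2), the right side is at least $C/(8\sqrt{v+1})\ge2^{-2L-3}$. This proves (5).

Let $x$ solve RA-LAP at $\lambda(r)$. Summing (5) over the groups gives

$$y(x)-y(x^*)\ge\big[\mu(x)-\lambda\cdot v(x)\big]-\big[\mu(x^*)-\lambda\cdot v(x^*)\big]\ge0.\qquad\blacksquare$$

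In Algorithm 1, a grid point $r$ represents the cube $\prod_g[r_g-h,r_g]$. Line 5 discards cubes that cannot contain $a(x^*)$. Line 6 divides each remaining cube into $2^k$ smaller ones. The algorithm does not use $\phi$.

---

**Algorithm 1** Exact search over the risk-aversion parameters

**Input:** $C$, $L$, and a solver for RA-LAP.

**Output:** An optimal assignment for (1).

1. Set $h=2^L$ and $S=\{(h,\dots,h)\}$.
2. **loop**
3. &emsp;For each $r\in S$, solve RA-LAP at $\lambda(r)$ and compute $U(r)$.
4. &emsp;If $h=2^{-3L-5}$, **return** the assignment with the largest $y(x)$ found.
5. &emsp;Set $K=\{r\in S:\ U(r)\ge\max_{s\in S}U(s)-4kh^2\}$.
6. &emsp;Set $h=h/2$, and then $S=\{r-he:\ r\in K,\ e\in\{0,1\}^k\}$.
7. **end loop**

---

**Lemma 2:** Under (2), Algorithm 1 returns an optimal assignment. In each round, every $r\in K$ has $G(r)\le8kh^2$.

*Proof:* Fix an optimal $x^*$. We show by induction that some cube of $S$ contains $a(x^*)$. This is true initially. By Lemma 1, the grid point of such a cube satisfies

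$$U(r)\ge y^*-4kh^2\ge\max_SU-4kh^2.$$

It is therefore kept, and one of its subcubes contains $a(x^*)$.

It follows that $\max_SU\ge y^*-4kh^2$, which gives the bound on $K$. In the last round, the second statement of Lemma 1 applies. ■

We count the kept points through the volume around them.

**Lemma 3:** If $r\in K$ and $r'\in r+[0,h)^k$, then $G(r')\le72kh^2$.

*Proof:* Let $x$ be the assignment returned at $r$. Fix a coordinate, let $a=a_g(x)$, and consider the increasing function $\psi(s)=s-a^2/s$. If $r'_g\le a$, then $|\psi(r'_g)|\le|\psi(r_g)|$. Otherwise,

$$0\le\psi(r'_g)\le2(r'_g-a)\le2h+2\max(r_g-a,0)\le2h+2|\psi(r_g)|.$$

In both cases $\psi(r'_g)^2\le8h^2+8\psi(r_g)^2$. Using $x$ in (4) at $r'$ gives $G(r')\le8G(r)+8kh^2$. Lemma 2 finishes the proof. ■

The next lemma is the main step. Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, and let $D=[2^{-3L-5},2^{L+1}]^k$.

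**Lemma 4:** For every instance, every $\phi$-smooth $C$ and every $\varepsilon>0$,

$$\mathbb E\ \mathrm{vol}\{r\in D:\ G(r)\le\varepsilon\}\le\omega_k\,(144\,\phi L\varepsilon)^{k/2}.$$

*Proof:* Put $\theta_g=\ln(r_g/C_g)$. Then $\lambda_g=e^{-2\theta_g}/4$ depends on $\theta$ alone, and

$$U_C(\theta)=Q(\lambda)-\sum_gC_g^2e^{2\theta_g}.$$

For two pairs $(\theta,C)$ and $(\theta',C')$, we have $G_C(\theta)\ge U_C(\theta')-U_C(\theta)$. The same holds with the pairs exchanged. When we add the two inequalities, the values of $Q$ cancel:

$$\sum_g\big(C_g'^2-C_g^2\big)\big(e^{2\theta'_g}-e^{2\theta_g}\big)\le G_C(\theta)+G_{C'}(\theta').\tag{6}$$

We now slice the space of pairs so that every term on the left is nonnegative within a slice.

Write $C_g=C_g(u_g)$, where $C_g(\cdot)$ is the quantile function and $u$ is uniform on $(0,1)^k$. The density bound gives

$$\ln C_g(s')-\ln C_g(s)\ge(s'-s)/\phi\qquad\text{for }s<s'.\tag{7}$$

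Let $B=9L$. For $r\in D$, each $\theta_g$ lies in a fixed interval of length $(6L+6)\ln2\le B$. Substitute $\theta=\eta+Bu$, so that $\eta$ ranges over a cube of side at most $2B$. For fixed $u$ we have $dr=\prod_gr_g\,d\eta$. By Fubini's theorem, the expected volume equals

$$\int\Big(\int_{A_\eta}\prod_g r_g(u_g)\,du\Big)d\eta,\qquad r_g(s)=C_g(s)e^{\eta_g+Bs},\tag{8}$$

where $A_\eta$ is the set of $u$ for which $r\in D$ and the gap is at most $\varepsilon$.

Fix $\eta$, and define $\zeta_g(s)=\int_0^sr_g(t)\,dt$. The inner integral in (8) is the volume of the image of $A_\eta$ under the map $u\mapsto(\zeta_g(u_g))_g$. We bound the diameter of this image.

Take $u,u'\in A_\eta$ and a coordinate $g$. By symmetry, suppose that $d=u'_g-u_g\ge0$, and let $R=r_g(u'_g)$. For $s\le u'_g$ we have $r_g(s)\le Re^{-B(u'_g-s)}$. Hence

$$\Delta_g:=\zeta_g(u'_g)-\zeta_g(u_g)\le R\,(1-e^{-Bd})/B.$$

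By (7), the $g$-th term on the left of (6) is at least

$$R^2(1-e^{-2d/\phi})(1-e^{-2Bd})\ \ge\ \frac{R^2d}{2\phi}(1-e^{-Bd})\ \ge\ \frac{R^2(1-e^{-Bd})^2}{2\phi B}\ \ge\ \frac{B}{2\phi}\Delta_g^2.$$

Here we used $1-e^{-2t}\ge t/2$ for $0\le t\le1$, and $Bd\ge1-e^{-Bd}$.

The right side of (6) is at most $2\varepsilon$, so $\sum_g\Delta_g^2\le4\phi\varepsilon/B$. The image of $A_\eta$ thus lies in a ball of radius $(4\phi\varepsilon/B)^{1/2}$. Therefore (8) is at most

$$(2B)^k\,\omega_k(4\phi\varepsilon/B)^{k/2}=\omega_k(16\phi B\varepsilon)^{k/2}.\qquad\blacksquare$$

**Theorem 1:** Algorithm 1 solves (1) exactly for every instance with integer variances and every $C$ satisfying (2). If $C$ is $\phi$-smooth, its expected number of calls is at most

$$L\,(c_1\phi L)^{k/2},$$

where $c_1$ is an absolute constant.

*Proof:* Correctness is Lemma 2. In each round, the cubes $r+[0,h)^k$ with $r\in K$ are disjoint and lie in $D$. Apply Lemmas 3 and 4 with $\varepsilon=72kh^2$. Since $\omega_k\le(2\pi e/k)^{k/2}$,

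$$\mathbb E|K|\le h^{-k}\omega_k\,(144\cdot72\,k\phi Lh^2)^{k/2}\le(2\pi e\cdot144\cdot72\,\phi L)^{k/2}.$$

Line 5 is executed $4L+5$ times, and each execution leads to $2^k|K|$ calls. The first round makes one call. ■

For a single chance constraint, the result can be stated without any randomness.

**Corollary 1:** Let $k=1$ and fix an instance. Among the confidence levels $p$ allowed by (2), those at which Algorithm 1 makes more than $T$ calls have Lebesgue measure at most $c_1L^3/T^2$.

*Proof:* Suppose that they have measure $\delta>0$, and draw $p$ uniformly from them. Since $dp/d\ln C=C\,\Phi'(C)\le1$, the resulting $C$ is $(1/\delta)$-smooth. Theorem 1 gives $T\le L\sqrt{c_1L/\delta}$. ■

A user who requires confidence $p$ can also supply the randomness. Draw $p'$ uniformly from $[p,p+\delta]$, assuming that (2) holds on this interval. Algorithm 1 returns an exact optimum for $p'$, which satisfies the original chance constraint. It uses $O(n^3L^{3/2}/\sqrt\delta)$ arithmetic operations in expectation.

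Nothing in this section uses the structure of assignments. Theorem 1 holds for any finite feasible set with an exact solver for (3). Examples are spanning trees, matroid intersections, and shortest paths with nonnegative mean lengths.

## IV. LOWER BOUND AND COMPARISON WITH ENUMERATION

### A. The Number of Calls Is Optimal

A *call-based algorithm* knows $L$, $C$, the groups and the permitted pairs. It learns about the means and variances only through calls. It may be randomized, and it must return an optimal assignment with probability at least $2/3$ on every input satisfying (2).

**Theorem 2:** There are absolute constants $c_2,L_0>0$ with the following property. Let $L\ge L_0$, $\phi\ge1$ and $k\phi\le2^{L/8}$. There are an instance with $O(k2^L)$ robots and a $\phi$-smooth $C$ on which every call-based algorithm makes at least $L\,(c_2\phi L)^{k/2}$ calls in expectation.

*Proof:* We describe the instance as a path problem in an acyclic graph. To convert it, first subdivide parallel edges. Take the nodes other than the sink as robots, and the nodes other than the source as tasks. A robot may take the head of one of its outgoing edges. An interior node may instead take its own task at payoff zero. Assignments then correspond to source-sink paths.

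*The instance.* Put

$$\Lambda=(L/2-1)\ln2,\qquad\gamma=\frac2{\phi\Lambda},\qquad f(v)=\frac{v^{(1-\gamma)/2}}{1-\gamma}.$$

Choose $L_0$ so large that $400\sqrt\gamma\le1$. The graph has $k$ stages in series. For each $v\in\{0,\dots,2^L\}$, stage $g$ has an edge in group $g$ with variance $v$ and mean $f(v)$.

There is also a *bypass* from source to sink, made of one edge from each group. In the base instance, it has total mean $-1$ and zero variances. It is never optimal there.

Draw $\ln v_g^*$ independently and uniformly from $[\frac L2\ln2,(L-1)\ln2]$, and set $C_g=(v_g^*)^{-\gamma/2}$. Then $\ln C_g$ is uniform on an interval of length $1/\phi$, and $e^{-3}\le C_g\le1$. Thus $C$ is $\phi$-smooth. We prove the bound for each value of $C$.

The function $f(v)-C_g\sqrt v$ has its maximum over real $v\ge0$ at $v_g^*$. Let $Y$ be the sum of these $k$ maxima. In the box $|v_g-v_g^*|\le v_g^*/2$, use the coordinates

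$$z_g=(v_g-v_g^*)/(v_g^*)^{3/4}.$$

In this box, the derivative of $f(v)-C_g\sqrt v$ has absolute value at most $\gamma|v-v_g^*|/(v_g^*)^{3/2}$. The second derivative of $\sqrt v$ is at most $-(v_g^*)^{-3/2}/8$. For two points $v,v'$ of the box with midpoint $m$, we obtain

$$\sum_g\big(f(m_g)-C_g\sqrt{m_g}\big)\ge Y-\tfrac\gamma2\max(|z|,|z'|)^2,\tag{9}$$

$$\sum_gC_g\Big(\sqrt{m_g}-\frac{\sqrt{v_g}+\sqrt{v'_g}}2\Big)\ge\frac{|z-z'|^2}{64e^3}\ge\frac{|z-z'|^2}{1344}.\tag{10}$$

*Hidden optima.* For a vector $v$ of even integers in the box, form a modified instance. Give the bypass the variances $v$ and the total mean $Y+1+\sum_gC_g\sqrt{v_g}$. The bypass is then the unique optimum of (1).

Say that $\lambda$ *exposes* $v$ if this bypass has risk-averse value at least the value $Q(\lambda)$ of the base instance. Suppose that $\lambda$ exposes both $v$ and $v'$. Their midpoint $m$ is an integer vector, so $Q(\lambda)\ge\sum_gf(m_g)-\lambda\cdot m$. Averaging the two exposure inequalities and cancelling $\lambda\cdot m$ gives

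$$Y+1+\sum_gC_g\frac{\sqrt{v_g}+\sqrt{v'_g}}2\ge\sum_gf(m_g).$$

By (9) and (10),

$$|z-z'|^2/1344\le1+\tfrac\gamma2\max(|z|,|z'|)^2.\tag{11}$$

*A packing.* Let $\rho$ range over the powers of $4$ in $[\sqrt{k/\gamma},\,2^{L/8}/4]$. Since $k/\gamma\le L2^{L/8}$, there are at least $L/40$ such values when $L_0$ is large.

For each $\rho$, take the ball of radius $\rho/4$ about $(\rho,0,\dots,0)$ in the $z$ coordinates. Choose a maximal subset whose points are at least $100\sqrt\gamma\,\rho$ apart. By comparison of volumes, it has at least $(400\sqrt\gamma)^{-k}$ points. Points from different balls are also at least $100\sqrt\gamma\,\rho$ apart, where $\rho$ is the larger of their two values.

Round each point so that $v$ has even integer coordinates. This moves $z$ by at most $\sqrt k\le\sqrt\gamma\,\rho$. The rounded point has $|z|\le2\rho\le2^{L/8}/2$, so it lies in the box.

For any two rounded points, the left side of (11) is at least $98^2\gamma\rho^2/1344>7\gamma\rho^2$. The right side is at most $1+2\gamma\rho^2\le3\gamma\rho^2$. We have therefore found

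$$M\ge\frac L{40}\,(400\sqrt\gamma)^{-k}$$

vectors, no two of which are exposed by the same call.

*Counting calls.* Run the algorithm with the same random choices on the base instance and on the instance modified by $v$. The runs agree until a call exposes $v$. The bypass is returned with probability at most $1/3$ in the first run and at least $2/3$ in the second. So the base run exposes each of the $M$ vectors with probability at least $1/3$, and it makes at least $M/3$ calls in expectation. Finally, $1/\gamma\ge\phi L/8$. ■

Taking $k=1$ and $\phi=2^{L/8}$ shows that some confidence levels require $2^{\Omega(L)}$ calls. The exceptional set in Corollary 1 therefore cannot be removed for call-based algorithms.

### B. The Enumeration Methods

Let $k=1$, and let $N$ be the number of breakpoints of $Q$ on $(0,\infty)$. The methods of [1], [3] make $O(N+1)$ calls, and they visit every extreme point in their search interval. In [1] that interval is $[0,\tilde\lambda]$, where $\tilde\lambda\ge C2^{-L/2}$.

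A perturbed confidence level does not help these methods. There are acyclic parametric shortest path instances with $n^{\Omega(\log n)}$ breakpoints and integer coefficients of polylogarithmic length [4], [5]. Convert one to an assignment problem as above, and shift the parameter so that all breakpoints are positive. Use the slopes plus a common constant as variances, and the negated intercepts as means.

Multiplying the means by a small positive number puts all breakpoints in $[0,\tilde\lambda]$ for every $C$ allowed by (2). Enumeration then makes $n^{\Omega(\log n)}$ calls at every such confidence level. Algorithm 1 makes $\sqrt\phi\,(\log n)^{O(1)}$ calls in expectation.

Noise in the means does help enumeration, and it gives a near-linear bound.

**Theorem 3:** Let $n\ge2$, let all pairs be permitted, and let the variances be arbitrary nonnegative reals. Let $\mu_{ij}=m_{ij}+\xi_{ij}$, where the $m_{ij}\in[0,1]$ are arbitrary and the $\xi_{ij}$ are independent exponential variables of rate $\beta$. Then

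$$\mathbb EN\le n(\beta+\ln n).$$

*Proof:* Fix an assignment $\hat x$ of minimum variance. By linear programming duality, there are reduced variances $b_{ij}\ge0$ with $b(x)=v(x)-v(\hat x)$ for every assignment $x$. Thus RA-LAP has the same solutions as the assignment problem with weights $\mu_{ij}-\lambda b_{ij}$.

Fix $\Delta>0$. Pass through $\lambda=0,\Delta,2\Delta,\dots$ by lowering one weight at a time. Almost surely, all optima along this sequence are unique.

Consider a step that lowers the weight of the pair $(i,j)$ by $d=\Delta b_{ij}$, and condition on the other means. There is a threshold $\tau$ such that the pair is used before the step exactly when $\mu_{ij}>\tau$. It is used after the step exactly when $\mu_{ij}>\tau+d$. The optimum changes only if $\tau<\mu_{ij}\le\tau+d$, and

$$\mathbb P(\tau<\mu_{ij}\le\tau+d)\le(e^{\beta d}-1)\,\mathbb P(\mu_{ij}>\tau+d).$$

When $\mu_{ij}>\tau+d$, the optimal value falls by $d$ in this step. The value never rises, and it never drops below $\mu(\hat x)$. Summing over the steps, the expected number of changes is at most

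$$\beta\,e^{\beta\Delta\max b_{ij}}\ \mathbb E\big[\max_x\mu(x)-\mu(\hat x)\big].$$

The maximum of $n$ exponential variables of rate $\beta$ has mean $H_n/\beta$, where $H_n$ is the harmonic number. Bounding each row by its maximum shows that the last expectation is at most $n+n(H_n-1)/\beta$. For small enough $\Delta$, the sequence changes at least $N$ times. Fatou's lemma and $H_n-1\le\ln n$ give the result. ■

## V. CONCLUSION

For independent Gaussian payoffs with integer variances of total at most $2^L$, a $\phi$-smooth confidence level reduces exact chance constrained assignment to $O(\sqrt\phi\,L^{3/2})$ ordinary assignment problems in expectation. The instance itself may be arbitrary. The result extends to $k$ separate chance constraints and to any finite feasible set with an exact risk-averse solver. In the parameter range of Theorem 2, the bound is optimal among call-based algorithms up to a factor $2^{O(k)}$.

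These results do not give a polynomial algorithm for every confidence level, and they do not determine the worst-case number of extreme points. The lower bound uses instances with about $k2^L$ robots, so fewer calls may suffice when $L$ is much larger than $\log n$.
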